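# THE MAXIMUM DEGREE OF THE SECOND-ORDER CONE LINEAR COMPLEMENTARITY PROBLEM, UP TO A FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block splitting methods decouple a linear complementarity problem over a product of $m$ second-order cones, of dimensions $n_1,\dots,n_m$, into problems over single cones. We ask whether coupling between the cones can create more solutions, or force more solutions, than decoupled problems allow. It cannot create more: the largest number of nondegenerate solutions is $\prod_i 2n_i$, and a diagonal matrix attains it. It can force exponentially more. We prove that the largest absolute degree of an $R_0$-matrix, not necessarily symmetric, lies between $\Theta/2$ and $\Theta$, where $\Theta=\binom{2m}{m}\prod_i(n_i/2)$. For block triangular matrices with $R_0$ diagonal blocks it is only $\prod_i\lceil n_i/2\rceil$. The upper bound is an inequality of Petrovskii–Oleinik type, and the lower bound comes from a rank-one perturbation of a block diagonal matrix. Sharper forms of the two bounds give the exact maximum for one cone, and for one cone times a half-line.

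**Key words.** second-order cone, linear complementarity problem, block triangular splitting, $R_0$-matrix, topological degree, Euler–Jacobi formula

**AMS subject classifications.** 90C33, 55M25, 14P25

## 1. Introduction.

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem $\mathrm{LCP}(\mathcal K,M,q)$ asks for a vector $x$ with

$$x\in\mathcal K,\qquad w:=Mx+q\in\mathcal K,\qquad x^\top w=0. \tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, $\sum_i n_i=n$, and

$$\mathcal K^l=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{l-1}:\|\bar x\|\le x_1\}.$$

We allow $\mathcal K^1=\mathbb R_+$, and $M$ need not be symmetric.

The splitting methods of Hayashi, Yamaguchi, Yamashita, and Fukushima [7] and of Zhang and Yang [16] replace $M$ by a block lower triangular matrix. The problem then falls into $m$ single-cone problems, each governed by one scalar equation. The iteration is well defined if the new matrix is a $\mathcal K$-Q-matrix, that is, if its problem is solvable for every $q$.

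The standard general certificate of this property is the degree. A matrix $M$ is an *$R_0$-matrix* if $\mathrm{LCP}(\mathcal K,M,0)$ has only the zero solution. Such a matrix has an integer degree, and (1.1) has at least $|\deg M|$ solutions for almost every $q$. If $\deg M\ne0$, it has a solution for every $q$. For a block triangular matrix with $R_0$ diagonal blocks, the degree is the product of the degrees of those blocks. This raises the question of what decoupling leaves out. Can a coupled problem have more solutions than any decoupled one? And how large is

$$D(\mathcal K):=\max\{|\deg M|:\ M\text{ is an }R_0\text{-matrix over }\mathcal K\}?$$

For the orthant, degree theory is classical [3, Chapter 6], and the maximum degree was studied by Howe [9] and Morris [13]. For second-order and other symmetric cones, there are characterizations of unique solvability [15] and results on the Q and $R_0$ properties of special classes [11, 12, 14]. To our knowledge, no estimate of $D(\mathcal K)$ has been published for nonpolyhedral $\mathcal K$.

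Our main contribution determines $D(\mathcal K)$ within a factor of two for all $m,n_1,\dots,n_m$. Put

$$\nu:=\prod_{i=1}^m 2n_i,\qquad \Theta:=\binom{2m}{m}\prod_{i=1}^m\frac{n_i}{2},$$

$$L(\mathcal K):=\text{the largest coefficient of }\ (1+\zeta)^{m-1}\prod_{i=1}^m\big(\lceil n_i/2\rceil+\lfloor n_i/2\rfloor\zeta\big), \tag{1.2}$$

$$U(\mathcal K):=\frac1{2\pi}\int_0^{2\pi}(1+\cos\theta)^m\prod_{i=1}^m\big(1+(n_i-1)\cos\theta\big)\,d\theta. \tag{1.3}$$

We prove that

$$\Theta/2\le L(\mathcal K)\le D(\mathcal K)\le U(\mathcal K)\le\Theta. \tag{1.4}$$

We also show that no problem has more than $\nu$ nondegenerate solutions. Since $\Theta\sim\nu/\sqrt{\pi m}$, a single matrix can force a fraction of order $m^{-1/2}$ of this number for almost every $q$. For even $n_i$, the degree of a block triangular matrix with $R_0$ diagonal blocks is at most $4^{-m}\nu$. If the $n_i$ are bounded, symmetric matrices already reach the order $\nu/\sqrt m$. We do not determine $D(\mathcal K)$ exactly in general.

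The plan of the upper bound is borrowed from real algebraic geometry. One writes a degree as a signature, as in Eisenbud and Levine [4], and obtains an isotropic subspace from an Euler–Jacobi formula. This goes back to Petrovskii and Oleinik; see Arnold [1] and especially Khovanskii [10]. Two new ingredients are needed here. The first is an Euler–Jacobi formula suited to $\nu$ solutions, since the ordinary Bézout number is exponential in $n$. The second is a family of matrix weights that separates each cone from its negative.

For the orthant, $L(\mathcal K)=\binom{n-1}{\lfloor(n-1)/2\rfloor}$, and as far as we know this case of the lower bound is due to Morris [13]. The count $\nu$ parallels that of Chu and Watterson [2] for the multivariate eigenvalue problem.

Section 2 converts (1.1) into a polynomial system. Sections 3 and 4 prove the upper and lower bounds, section 5 compares them, and section 6 concludes.

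**Notation.** The $i$th block of $x$ is $x_{[i]}$, and $\Pi$ is the projection onto $\mathcal K$. On one block, $J=\operatorname{diag}\{1,-I\}$ and $Q(\xi)=\xi^\top J\xi$, also for complex $\xi$. On $\mathbb R^n$, $J$ acts blockwise. The signature $\operatorname{sig}$ of a real symmetric form is its number of positive squares minus its number of negative squares. We write $[\zeta^k]G$ for the coefficient of $\zeta^k$ in $G$, and set $0^0=1$.

## 2. The degree and a polynomial system.

### 2.1. The index of a solution.

Let $N_M(u)=M\Pi(u)+u-\Pi(u)$ be the normal map. Solutions of (1.1) correspond to solutions of $N_M(u)=-q$ through $u=x-w$ and $x=\Pi(u)$. If $x+w\in\operatorname{int}\mathcal K$, then $\Pi$ is smooth near $u$. We call such a solution *nondegenerate* if $\det N_M'(u)\ne0$, and the sign of this determinant is its *index*.

For fixed $M$ and almost every $q$, all solutions are nondegenerate. This follows from Sard's theorem and the fact that a Lipschitz map preserves null sets. If $M$ is an $R_0$-matrix, then $N_M$ is proper, and $\deg M$ denotes its Brouwer degree. It is the sum of the indices for any such $q$. The $R_0$-matrices form an open set on which the degree is locally constant. See [5, section 2.1] for the underlying degree theory.

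Put $T=JM$, $y=Jq$, and $z=Jw$. By [16, Lemma 3.2], $x,w\in\mathcal K$ and $x^\top w=0$ hold exactly when

$$x_{[i]}=(1-t_i)\xi_{[i]},\qquad z_{[i]}=t_i\xi_{[i]} \tag{2.1}$$

for some $\xi\in\mathcal K$ and $t\in[0,1]^m$ with $t_i(1-t_i)Q(\xi_{[i]})=0$ for all $i$. Regard (2.1) as the definition of $x$ and $z$ for complex $(\xi,t)$, and consider the system

$$z-Tx-y=0,\qquad g_i:=t_i(1-t_i)Q(\xi_{[i]})=0\quad(i=1,\dots,m). \tag{2.2}$$

Let $Z=Z(T,y)$ be its set of complex solutions, and let $\Delta$ be its Jacobian determinant with respect to $(\xi,t)$.

At a solution with $\Delta\neq0$ we have $dg_i\ne0$. Hence, in each block, $\xi_{[i]}\ne0$ and exactly one of the factors $t_i$, $1-t_i$, $Q(\xi_{[i]})$ vanishes. For a solution in $\mathcal K\times[0,1]^m$, this blockwise condition is equivalent to $x+w\in\operatorname{int}\mathcal K$, and then $(x,w)$ determines $(\xi,t)$.

**LEMMA 2.1.** *The nondegenerate solutions of* (1.1) *correspond bijectively to the points of $Z$ in $\mathcal K\times[0,1]^m$ with $\Delta\ne0$. The index is $(-1)^m\operatorname{sgn}\Delta$.*

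*Proof.* Near a solution with $x+w\in\operatorname{int}\mathcal K$, the map $u\mapsto(\xi,t)$ is smooth and has the smooth left inverse $u=x-Jz$. It therefore parametrizes the manifold $\{g=0\}$. Let $E$ be its derivative, and choose $E'$ with $dg\,E'=I_m$. Since $z-Tx=-JN_M(u)$,

$$\Delta\cdot\det[E\ \ E']=\det(-J)\det N_M'(u).$$

The nonzero factor $\det[E\ \ E']$ does not depend on $M$. It thus suffices to compare signs at the same point $(\xi,t)$ for $M=I$.

In that case $N_M'=I$, and $\Delta$ is a product over the blocks. On one block, $z-Tx=\operatorname{diag}\{2t-1,I\}\,\xi$. Its factor in $\Delta$ is $-Q(\xi)$ if $t\in\{0,1\}$, and $-4t(1-t)\xi_1^2$ if $Q(\xi)=0$. Both are negative. ∎

### 2.2. The generic number of complex solutions.

We fix block diagonal *reference data* $(T^0,y^0)$. On a block of dimension $l$, let $\tau_j=j+1$ for $j=1,\dots,l$, and write

$$T^0=\operatorname{diag}\Big\{\frac{\tau_j}{1-\tau_j}\Big\},\qquad y_j=\frac{\eta_j}{1-\tau_j}.$$

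The vector $y^0$ corresponds to $\eta^0=(1,\delta,\dots,\delta)$ with $\delta>0$ small. For $\eta$ near $\eta^0$, the first equation in (2.2) is equivalent to

$$\xi=\xi(t):=\Big(\frac{\eta_j}{t-\tau_j}\Big)_{j=1}^l. \tag{2.3}$$

Let $\chi(t)=\det(tI-(1-t)T^0)$. The components of $\chi(t)\xi(t)$ form a basis of the polynomials of degree less than $l$.

For $\eta=\eta^0$ and $j\ge2$, the function $Q(\xi(t))$ tends to $-\infty$ at $\tau_j$ and is positive at $\tau_j\pm1/4$. Hence

$$\hat g(t):=t(1-t)Q(\chi(t)\xi(t))$$

has degree $2l$ and $2l$ simple roots. A Schur complement gives

$$\Delta=\chi(t)\,\frac{d}{dt}\,g(\xi(t),t). \tag{2.4}$$

Taking all blocks together, $Z(T^0,y^0)$ consists of $\nu$ points, each with $\Delta\ne0$.

**LEMMA 2.2.** (i) *For complex $(T,y)$ near $(T^0,y^0)$, the set $Z$ consists of the holomorphic continuations of these $\nu$ points.*

(ii) *There is a nonempty Zariski open set $\mathcal U\subset\mathbb C^{n\times n}\times\mathbb C^n$ over which the sets $Z$ form a $\nu$-sheeted covering with $\Delta\ne0$. The number of points with a prescribed vanishing factor in each block is the same as for the reference data.*

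*Proof.* (i) Take solutions for a sequence of data tending to $(T^0,y^0)$. Each block of $(x,z)$ satisfies the closed homogeneous conditions

$$\operatorname{rank}[x_{[i]}\ \ z_{[i]}]\le1,\qquad x_{[i]}^\top Jz_{[i]}=0.$$

If $(x,z)$ were unbounded, normalization would give a nonzero pair satisfying these conditions and $z=T^0x$. A nonzero block of $x$ would be an eigenvector, with eigenvalue $\lambda$ and $\lambda Q(x_{[i]})=0$. This is impossible, since the eigenvalues of a block are nonzero and its eigenvectors lie on the coordinate axes.

Now let $(x,z)$ be the limit of a subsequence. If $x_{[i]}+z_{[i]}=0$, then $x_{[i]}=-\eta^0$ and $Q(\eta^0)=0$, which is false for small $\delta$. So all blocks of $\xi=x+z$ are nonzero in the limit, and $t$ converges as well. The limit lies in $Z(T^0,y^0)$, and the implicit function theorem gives (i).

(ii) Consider the map $(T,\xi,t)\mapsto(T,z-Tx)$ on the variety $\{g=0\}$, which has dimension $n^2+n$. Where some $dg_i$ vanishes, $(x,z)$ lies in a variety of dimension less than $n$. The other points with $\Delta=0$ are critical points of the map. Both kinds of points therefore map into a proper algebraic subset. After this subset is enlarged, the map is a finite covering over its complement $\mathcal U$.

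The vanishing factors are locally constant on the sheets, and $\mathcal U$ is connected and dense. The counts thus follow from (i). ∎

## 3. The upper bound.

### 3.1. Preliminary properties.

Call a polynomial $\varphi(\xi,t)$ *admissible of multidegree* $(d_1,\dots,d_m)$ if, for every $i$, it is homogeneous of degree $d_i$ in $\xi_{[i]}$ and has degree at most $d_i+n_i-2$ in $t_i$. Put

$$R_\varphi(T,y):=\sum_{p\in Z(T,y)}\frac{\varphi(p)}{\Delta(p)}.$$

The following is the Euler–Jacobi formula that we need.

**LEMMA 3.1.** *If $\varphi$ is admissible and $\sum_i d_i<2m$, then $R_\varphi=0$ on $\mathcal U$.*

*Proof.* First consider one block, with $T=T^0$, $\eta$ near $\eta^0$, and an admissible $\varphi$ of arbitrary degree $d$. We claim that $R_\varphi$ is a homogeneous polynomial of degree $d-2$ in $\eta$. In particular, it is zero if $d<2$.

By (2.4), $R_\varphi$ is the sum of the residues of

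$$\frac{\varphi(\xi(t),t)}{\chi(t)\,g(\xi(t),t)} \tag{3.1}$$

at the roots of $\hat g$. As $t\to\infty$, the numerator is $O(t^{l-2})$, $\chi$ has degree $l$, and $g\to-Q(\eta)\ne0$. There is no residue at infinity, so $-R_\varphi$ is the sum of the residues at the points $\tau_j$.

Near $\tau_j$, put $\varrho=(t-\tau_j)/\eta_j$. Then $\xi(t)=\varrho^{-1}(\mathbf e_j+\varrho\,\psi(t))$, where $\mathbf e_j$ is the $j$th coordinate vector and $\psi$ is holomorphic at $\tau_j$ and linear in the $\eta_k$, $k\ne j$. Since $Q(\mathbf e_j)=\pm1$, the function (3.1) expands into terms

$$(t-\tau_j)^{a-1}\varrho^{\,b+2-d},\qquad a,b\ge0,$$

whose coefficients are polynomials in the $\eta_k$, $k\ne j$. Such a term has a residue only if $a+b=d-2$, and the residue is then $\eta_j^a$. So $R_\varphi$ is a polynomial. Its homogeneity is clear from (3.1).

For $m$ blocks and $T=T^0$, the system decouples. Expanding in monomials, we see that for every admissible $\varphi$ the function $R_\varphi(T^0,\cdot)$ is zero or a homogeneous polynomial of degree $\sum_i d_i-2m$.

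Now let $F_1,\dots,F_{n+m}$ be the left-hand sides in (2.2). For data near $(T^0,y^0)$, each term $\varphi(p)/\Delta(p)$ is the integral of

$$(2\pi\mathrm i)^{-n-m}\,\frac{\varphi\,d\xi\wedge dt}{F_1\cdots F_{n+m}}$$

over a small torus that can be kept fixed [6, section 5.1]. Differentiation under the integral gives

$$\frac{\partial R_\varphi}{\partial T_{jk}}=\frac{\partial R_{x_k\varphi}}{\partial y_j}.$$

By (2.1), multiplication by $x_k$ preserves admissibility and raises $\sum_i d_i$ by one. A $T$-derivative of $R_\varphi$ of order $\kappa$ at $T^0$ is therefore a $y$-derivative of order $\kappa$ of a polynomial of degree at most $\sum_i d_i+\kappa-2m<\kappa$. All these derivatives vanish. Thus $R_\varphi=0$ near the reference data, and hence on the connected set $\mathcal U$. ∎

To tell $\mathcal K^l$ from $-\mathcal K^l$, we use the usual representation of a Clifford algebra.

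**LEMMA 3.2.** *Let $r=2^{l-1}$. There is a linear map $\gamma$ from $\mathbb R^l$ to the real symmetric $r\times r$ matrices such that*

$$\operatorname{sig}\gamma(\xi)=\frac r2\big(\operatorname{sgn}(\xi_1+\|\bar\xi\|)+\operatorname{sgn}(\xi_1-\|\bar\xi\|)\big).$$

*For complex $\xi$, the matrix $\gamma(\xi)$ is invertible if $Q(\xi)\ne0$ and has rank at most $r/2$ otherwise.*

*Proof.* For $l=1$, take $\gamma(\xi)=\xi$. Otherwise let $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $Y=\operatorname{diag}\{1,-1\}$, and

$$\gamma_j=Y^{\otimes(j-2)}\otimes X\otimes I_2^{\otimes(l-j)},\qquad\gamma(\xi)=\xi_1I+\sum_{j=2}^l\xi_j\gamma_j.$$

The $\gamma_j$ square to $I$, and they anticommute with one another and with $Y^{\otimes(l-1)}$. Hence $\gamma(\xi)\gamma(J\xi)=Q(\xi)I$, and $\gamma(J\xi)$ is similar to $\gamma(\xi)$. This gives the rank statements. For real $\xi$, the same relations show that the eigenvalues are $\xi_1\pm\|\bar\xi\|$, each repeated $r/2$ times. ∎

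### 3.2. The degree as a sum of signatures.

A *label* for a block of dimension $l$ is a triple

$$\alpha=(a,b,e)\in\{0,1\}\times\{0,1\}\times\{0,1,2\}\quad\text{with}\quad a+b+e\equiv l\pmod 2.$$

Put $\Psi_0=I_r$, $\Psi_1=\gamma(\xi)$, and $\Psi_2=Q(\xi)I_r$, and define

$$W_\alpha(\xi,t):=(1-t)^a\,t^b\,\Psi_e(\xi),\qquad\omega_\alpha:=\frac14\binom2e.$$

**LEMMA 3.3.** *Let $(\xi,t)$ be real, with $\xi\ne0$ and exactly one of $t$, $1-t$, $Q(\xi)$ equal to zero. Then $\sum_\alpha\omega_\alpha\operatorname{sig}W_\alpha/r$ equals $1$ if $(\xi,t)\in\mathcal K^l\times[0,1]$, and equals $0$ otherwise.*

*Proof.* Without the parity restriction, the sum is

$$\frac14\big(1+\operatorname{sgn}(1-t)\big)\big(1+\operatorname{sgn}t\big)\Big(1+\frac2r\operatorname{sig}\gamma(\xi)+\operatorname{sgn}Q(\xi)\Big).$$

The last factor is $4$ in the interior of $\mathcal K^l$, $2$ at nonzero boundary points, and $0$ outside $\mathcal K^l$. So the expression is $2$ if $(\xi,t)\in\mathcal K^l\times[0,1]$, and $0$ otherwise.

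If we insert the signs $(-1)^{a+b+e}$, the sum factors in the same way. It then contains the factor $(1-\operatorname{sgn}(1-t))(1-\operatorname{sgn}t)=0$. Each parity class therefore contributes one half. ∎

For a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)$ of labels, put

$$W_{\boldsymbol\alpha}=\bigotimes_iW_{\alpha_i}(\xi_{[i]},t_i),\qquad\omega_{\boldsymbol\alpha}=\prod_i\omega_{\alpha_i},$$

and let $\bar r$ be the size of $W_{\boldsymbol\alpha}$. Let $(T,y)\in\mathcal U$ be real. On the real vector space of functions $f:Z\to\mathbb C^{\bar r}$ with $f(\bar p)=\overline{f(p)}$, define the real symmetric form

$$B_{\boldsymbol\alpha}(f,f'):=\sum_{p\in Z}\frac{f(p)^\top W_{\boldsymbol\alpha}(p)f'(p)}{\Delta(p)}.$$

Its radical consists of the $f$ with $W_{\boldsymbol\alpha}f=0$ on $Z$.

**LEMMA 3.4.** *If $M$ is an $R_0$-matrix and $(JM,Jq)\in\mathcal U$, then*

$$(-1)^m\deg M=\sum_{\boldsymbol\alpha}\omega_{\boldsymbol\alpha}\operatorname{sig}B_{\boldsymbol\alpha}/\bar r.$$

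*Proof.* A pair of nonreal points contributes zero to the signature, since multiplying $f(p)$ by $\mathrm i$ reverses the sign of its term. A real point contributes $\operatorname{sgn}\Delta\cdot\prod_i\operatorname{sig}W_{\alpha_i}$. Sum over the labels and apply Lemmas 3.3 and 2.1. ∎

### 3.3. An isotropic subspace.

For one block and one label, put

$$k=\frac{l+e-a-b}{2}-1,\qquad\rho=2l-a-b-e(l-1).$$

By the parity condition, $k$ is an integer and $k\ge-1$. Define

$$h_\alpha(\zeta):=\begin{cases}(k+1)(\zeta^2+\zeta^{-2})+l,&e=0,\\(k+1)(\zeta+\zeta^{-1}),&e=1,\\2-a-b,&e=2.\end{cases}$$

In each case $h_\alpha(\zeta)=h_\alpha(1/\zeta)$ and $h_\alpha(1)=\rho$.

For $j\ge0$, let $\mathcal P_j$ be the space of $\mathbb R^r$-valued polynomials that are homogeneous of degree $j$ in $\xi$ and have degree at most $j+k$ in $t$. Give its elements the *grade* $2j+e-2$.

**LEMMA 3.5.** *For the reference data of one block, there are polynomials $f\in\bigcup_j\mathcal P_j$ whose grades have generating function $r\,h_\alpha(\zeta)$ and whose images $(W_\alpha(p)f(p))_{p\in Z}$ are linearly independent.*

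*Proof.* Let $V_j$ be the image of $\mathcal P_j$. The polynomial $(z-T^0x)_1/y^0_1$ equals $1$ on $Z$, and multiplication by it maps $\mathcal P_j$ into $\mathcal P_{j+1}$. Hence $V_j\subset V_{j+1}$.

The components of $\chi\xi(t)$ span the polynomials of degree less than $l$. As $f$ ranges over $\mathcal P_j$, the function $\hat f(t)=\chi(t)^jf(\xi(t),t)$ therefore ranges over all vector polynomials of degree at most $jl+k$.

The matrix $\hat W(t)=W_\alpha(\chi(t)\xi(t),t)$ has degree at most $2l-\rho$ and is invertible wherever $\hat g(t)\ne0$. If the image of $f$ is zero, then $\hat W\hat f/\hat g$ is a vector polynomial of degree at most $jl+k-\rho$, and it determines $\hat f$. It follows that

$$\dim V_j\ge r\min\{jl+k+1,\ \rho\}.$$

Starting from zero, the successive increments of this minimum for $j=0,1,\dots$ are as follows.

- For $e=0$ they are $k+1,\ l,\ k+1$, since $0\le k+1\le l$.
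- For $e=1$ they are $k+1,\ k+1$, for the same reason.
- For $e=2$ there is the single increment $\rho=2-a-b$, since $\rho\le l$ by parity and $k+1=(l+\rho)/2$.

These are the coefficients of $h_\alpha$. Choose independent vectors successively in $V_0\subset V_1\subset V_2$. ∎

**THEOREM 3.6.** *Every $R_0$-matrix $M$ over $\mathcal K$ satisfies $|\deg M|\le U(\mathcal K)$.*

*Proof.* Fix $\boldsymbol\alpha$. Put $h=\prod_ih_{\alpha_i}$, and let $h_-$ be the sum of the coefficients of the negative powers in $h$. Let $\mathcal P_-$ be spanned by the tensor products $f_1\otimes\cdots\otimes f_m$, with $f_i\in\mathcal P_{j_i}$ in block $i$, whose total grade is negative. Consider the linear map

$$\mathcal P_-\ni f\longmapsto(W_{\boldsymbol\alpha}(p)f(p))_{p\in Z}. \tag{3.2}$$

At the reference data $Z$ is a product. By Lemma 3.5, the rank of (3.2) there is at least $\bar r h_-$, and by Lemma 2.2(i) the same holds nearby. The data in $\mathcal U$ at which the rank is smaller thus form a proper analytic subset of $\mathcal U$. Such a subset contains no nonempty open set of real data.

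There are finitely many $\boldsymbol\alpha$, and the degree is locally constant. After a small perturbation of $M$, we may therefore choose a real $q$ such that $(JM,Jq)\in\mathcal U$ and all these rank bounds hold.

Take two tensor products $f,f'$ of negative total grade, with degrees $j_i$ and $j_i'$. The polynomial $f^\top W_{\boldsymbol\alpha}f'$ has multidegree $d_i=j_i+j_i'+e_i$. Its degree in $t_i$ is at most

$$j_i+j_i'+2k_i+a_i+b_i=d_i+n_i-2,$$

so it is admissible. Moreover, $\sum_id_i-2m$ is the mean of the two grades and is negative. Lemma 3.1 gives $B_{\boldsymbol\alpha}(f,f')=0$. Modulo its radical, $B_{\boldsymbol\alpha}$ thus has an isotropic subspace of dimension at least $\bar rh_-$.

Next we bound the rank of $B_{\boldsymbol\alpha}$, which is $\sum_p\operatorname{rank}W_{\boldsymbol\alpha}(p)$. In one block, the conditions $t=1$, $t=0$, and $Q=0$ account for $1$, $1$, and $2l-2$ reference points. Under these conditions, the rank of $W_\alpha$ is at most $(1-a)r$, $(1-b)r$, and $(2-e)r/2$, respectively. The total is $r\rho$. By Lemma 2.2(ii), $\operatorname{rank}B_{\boldsymbol\alpha}\le\bar r\,h(1)$.

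A nondegenerate form with an isotropic subspace of dimension $d$ has at least $d$ squares of each sign. Since $h$ is symmetric,

$$|\operatorname{sig}B_{\boldsymbol\alpha}|/\bar r\le h(1)-2h_-=[\zeta^0]\prod_ih_{\alpha_i}.$$

Lemma 3.4 now yields $|\deg M|\le[\zeta^0]\prod_iH_{n_i}$, where $H_l=\sum_\alpha\omega_\alpha h_\alpha$. For each $e$ there are two labels, and their values of $a+b$ add up to $2$. Hence

$$H_l(\zeta)=\tfrac14\big[(l-1)(\zeta^2+\zeta^{-2})+2l(\zeta+\zeta^{-1})+2l+2\big]. \tag{3.3}$$

Finally, $H_l(\mathrm e^{\mathrm i\theta})=(1+\cos\theta)(1+(l-1)\cos\theta)$, so the constant term of the product is (1.3). ∎

## 4. Matrices of large degree.

### 4.1. A single cone.

We first build a problem with $2l$ solutions whose indices can be read from one linear functional.

**LEMMA 4.1.** *Let $\varepsilon>0$, and let $c_1,\dots,c_l$ be one of the sequences*

$$\text{(a)}\ \ 0,1,0,1,\dots,\qquad\qquad\text{(b)}\ \ 0,1,\dots,l-1.$$

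*There are $A\in\mathbb R^{l\times l}$ and $q,v\in\mathbb R^l$ with the following properties.*

(i) *$A$ is an $R_0$-matrix, and $\mathrm{LCP}(\mathcal K^l,A,-q)$ has no solution.*

(ii) *$\mathrm{LCP}(\mathcal K^l,A,q)$ has exactly $2l$ solutions, all nondegenerate.*

(iii) *The solutions can be assigned the levels $c_1,c_1+1,\dots,c_l,c_l+1$ so that a solution $x$ of level $c$ has index $(-1)^c$ and satisfies $|v^\top x-c|<\varepsilon$.*

*In case* (b), *$A$ is diagonal and $v=q$.*

*Proof.* We construct $T=JA$ and $y=Jq$ such that

$$x(s):=(sI-T)^{-1}y=\sum_{j=1}^l\frac{u_j}{s-\lambda_j},$$

where $u_1,\dots,u_l$ is a basis of eigenvectors. Put $P(s)=\prod_j(s-\lambda_j)$. We shall arrange that:

- $y$ and $x(0)$ lie in $\operatorname{int}\mathcal K^l$;
- the polynomial $P(s)^2Q(x(s))$, of degree $2l-2$, has roots $s_1^-,\dots,s_{l-1}^-$ and $s_2^+,\dots,s_l^+$, and $x(s)\in\mathcal K^l$ at each of them;
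- with $s_l^-:=0$ and $s_1^+:=\infty$,

$$\lambda_l<s_l^-<s_l^+<\lambda_{l-1}<\cdots<\lambda_2<s_2^-<s_2^+<\lambda_1<s_1^-<s_1^+. \tag{4.1}$$

Assume these three properties. A nonzero solution of $\mathrm{LCP}(\mathcal K^l,A,q)$ is a vector $x\in\mathcal K^l$ with $(sI-T)x=y$, $s\ge0$, and $sQ(x)=0$. The value $s=\lambda_j$ is impossible, since $y=\sum_ju_j$ is outside the range of $\lambda_jI-T$. The solutions are therefore the $2l$ vectors $x(s_j^\pm)$, with $x(\infty)=0$.

For $-q$, the nonzero candidates are the negatives of these vectors, and they lie outside $\mathcal K^l$. Zero is not a solution either, as $-y\notin\mathcal K^l$. The $R_0$ property follows from $\lambda_j\ne0$ and $Q(u_j)\ne0$.

The zero solution has index $1$. For the others, substitute $s=t/(1-t)$, so that $g=sQ(x(s))$. Lemma 2.1 and the Schur complement used in (2.4) give the index

$$-\operatorname{sgn}\Big(P(s)\,\frac d{ds}\big[sQ(x(s))\big]\Big).$$

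On $(s_j^-,s_j^+)$ we have $sQ(x(s))>0$ and $\operatorname{sgn}P=(-1)^{j-1}$, and the finite endpoints are simple roots. So the index is $(-1)^{j-1}$ at $s_j^+$ and $(-1)^j$ at $s_j^-$. Give these two solutions the levels $c_j$ and $c_j+1$. Since $c_j\equiv j-1\pmod2$, the indices agree with (iii). It remains to construct the data and to check the values of $v^\top x$.

*Case* (b). For small $\delta>0$, take

$$\lambda_l=-1,\qquad\lambda_j=l/j-1\quad(j<l),$$

$$T=\operatorname{diag}\{-1,\lambda_1,\dots,\lambda_{l-1}\},\qquad y=(\sqrt l,\delta,\dots,\delta).$$

As in section 2.2, $Q(x(s))$ has a root on each side of $\lambda_j$ for $j<l$, and both roots tend to $\lambda_j$ as $\delta\to0$. Since $x_1(s)>0$ for $s\ge0$, the three properties hold. At a solution, $\|\bar x\|\le x_1\le\sqrt l$, and so

$$q^\top x(s)=\frac{l}{s+1}+O(\delta).$$

This tends to $j-1$ at $s_j^+$ and to $j$ at $s_j^-$, as required.

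*Case* (a). For $l=1$ this is case (b), so let $l\ge2$. Choose any $\lambda_l<\cdots<\lambda_1$, and put $\kappa(s)=\sum_j(s-\lambda_j)^{-1}$. This function decreases from $+\infty$ to $-\infty$ between consecutive poles, and from $+\infty$ to $0$ on $(\lambda_1,\infty)$. On the branch immediately to the right of $\lambda_j$, define $s_j^\pm$ by

$$\kappa(s_j^-)=c_j+1,\qquad\kappa(s_j^+)=c_j.$$

Translate the $s$-axis so that $s_l^-=0$. Then (4.1) holds. Set

$$p_-=\prod_{j<l}(s-s_j^-),\qquad p_+=\prod_{j>1}(s-s_j^+),\qquad p=\Big(\frac{p_-+p_+}2,\frac{p_--p_+}2,0,\dots,0\Big).$$

We have $Q(p)=p_-p_+$, and both $p_\pm/P$ are positive on every interval $(s_j^-,s_j^+)$ and at $0$. Thus $p/P$ has positive first component at each root of $Q(p)$. Its value at $0$ lies in $\operatorname{int}\mathcal K^l$, and so does the leading coefficient of $p$.

Perturb the coefficients of $p$ slightly so that its components become a basis of the polynomials of degree less than $l$. The simple roots of $Q(p)$ move arbitrarily little, and the strict inequalities persist. The residues $u_j$ of $p/P$ now form a basis of $\mathbb R^l$. Define

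$$Tu_j=\lambda_ju_j,\qquad y=\sum_ju_j,\qquad v^\top u_j=1.$$

Then $x(s)=p(s)/P(s)$ has the three properties, and $v^\top x(s)=\kappa(s)$. ∎

### 4.2. Coupling by a matrix of rank one.

The blocks in Lemma 4.1 have degree zero. A perturbation of rank one will remove all solutions above a chosen level and retain the others.

**THEOREM 4.2.** *Choose sequence* (a) *or* (b) *in each block, with terms $c_{i1},\dots,c_{in_i}$, and put*

$$G(\zeta)=(1+\zeta)^{m-1}\prod_{i=1}^m\sum_{j=1}^{n_i}\zeta^{c_{ij}}.$$

*For every integer $k\ge0$ there is an $R_0$-matrix $M$, block diagonal up to a term of rank one, with*

$$\deg M=(-1)^k[\zeta^k]G.$$

*If* (b) *is chosen in every block, $M$ is symmetric.*

*Proof.* Apply Lemma 4.1 with $\varepsilon=1/(4m)$, and assemble the blocks into a block diagonal matrix $A$ and vectors $q,v$. The problem $\mathrm{LCP}(\mathcal K,A,q)$ has $\nu$ solutions, all nondegenerate. Give each solution $x^*$ the sum $c$ of the levels of its blocks. Its index is $(-1)^c$, and $|v^\top x^*-c|<1/4$. The levels have generating function $(1+\zeta)G(\zeta)$.

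Put

$$M=A+\frac{qv^\top}{\vartheta},\qquad\vartheta=k+\tfrac12.$$

For $\sigma\in\{0,1\}$, a vector $x$ solves $\mathrm{LCP}(\mathcal K,M,\sigma q)$ exactly when it solves $\mathrm{LCP}(\mathcal K,A,\beta q)$ with $\beta=\sigma+v^\top x/\vartheta$. By Lemma 4.1(i), $\beta<0$ is impossible, and $\beta=0$ forces $x=0$ and $\sigma=0$. If $\beta>0$, then $x=\beta x^*$ for one of the solutions above, and

$$\beta\,(1-v^\top x^*/\vartheta)=\sigma.$$

The bracket is never zero, so $M$ is an $R_0$-matrix. For $\sigma=1$, we obtain one solution for each $x^*$ of level at most $k$, and no others.

Let $u^*=x^*-(Ax^*+q)$. By positive homogeneity, $N_A'(u^*)u^*=-q$, $\Pi'(u^*)u^*=x^*$, and the derivatives are constant along the ray through $u^*$. The determinant formula for a rank-one update gives

$$\det N_M'(\beta u^*)=\det\Big(N_A'(u^*)+\frac{qv^\top\Pi'(u^*)}{\vartheta}\Big)=\Big(1-\frac{v^\top x^*}{\vartheta}\Big)\det N_A'(u^*).$$

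Every retained solution thus keeps its index, and

$$\deg M=\sum_{c=0}^k(-1)^c[\zeta^c]\big((1+\zeta)G\big)=(-1)^k[\zeta^k]G.$$

In case (b), $A$ is diagonal and $v=q$, so $M$ is symmetric. ∎

## 5. Comparison of the bounds.

We use the following case of Hoeffding's theorem [8, Theorem 5]. If a sum $S$ of $N$ independent Bernoulli variables has integer mean $j$, then

$$\mathbb P(S=j)\ge\binom Nj\Big(\frac jN\Big)^j\Big(1-\frac jN\Big)^{N-j}. \tag{5.1}$$

**THEOREM 5.1.** *For every product $\mathcal K$ of second-order cones, the largest number of nondegenerate solutions of* (1.1) *is $\nu$, and*

$$\Theta/2\le L(\mathcal K)\le D(\mathcal K)\le U(\mathcal K)\le\Theta.$$

*Proof.* Points of $Z$ with $\Delta\ne0$ persist under perturbation of the data into $\mathcal U$. By Lemmas 2.1 and 2.2, there are at most $\nu$ nondegenerate solutions. The diagonal matrix assembled from Lemma 4.1(b) attains this number.

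Theorem 4.2 with (a) in every block gives $L\le D$, and Theorem 3.6 gives $D\le U$. The mean of $(1+\cos\theta)^m$ is $2^{-m}\binom{2m}m$, and $|1+(n_i-1)\cos\theta|\le n_i$. Hence $U\le\Theta$.

Divided by $\nu/2$, the polynomial in (1.2) is the generating function of a sum of $2m-1$ independent Bernoulli variables. Add one more such variable to make the mean an integer $j$. This cannot increase the largest point probability, so (5.1) gives

$$\frac{2L}{\nu}\ge\frac{(2m)!}{(2m)^{2m}}\cdot\frac{j^j}{j!}\cdot\frac{(2m-j)^{2m-j}}{(2m-j)!}.$$

The sequence $j^j/j!$ is log-convex, because its successive ratios $1,2,\dots,(1+1/j)^j,\dots$ increase. The right-hand side is therefore smallest at $j=m$, where it equals $4^{-m}\binom{2m}m=\Theta/\nu$. ∎

**COROLLARY 5.2.** (i) *$D(\mathcal K^l)=\lceil l/2\rceil$ and $D(\mathcal K^l\times\mathbb R_+)=l$.*

(ii) *Among block triangular matrices with $R_0$ diagonal blocks, the largest absolute degree is $\prod_i\lceil n_i/2\rceil$.*

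(iii) *Some symmetric $R_0$-matrix has $|\deg M|\ge\nu\big/\big(2\sqrt{\sum_i(n_i^2+2)}\big)$.*

*Proof.* (i) The values of $L$ are $\lceil l/2\rceil$ and $l$. The values of $U$ are $(l+1)/2$ and $l+1/2$.

(ii) Scale the off-diagonal blocks to zero. Solving block by block shows that the matrix remains $R_0$ along the way. Its degree is thus the product of the degrees of the diagonal blocks, and (i) applies.

(iii) Use (b) in every block in Theorem 4.2. Then $2G/\nu$ is the generating function of an integer random variable with variance $(m-1)/4+\sum_i(n_i^2-1)/12$. Let $p_*$ be its largest point probability. Adding an independent uniform variable on $[0,1]$ produces a density bounded by $p_*$, and any such density has variance at least $1/(12p_*^2)$. Hence $p_*^{-2}\le\sum_in_i^2+2m-2$. ∎

The bounds $L$ and $U$ are often much closer than a factor of two. Table 1 lists values obtained from (1.2) and (3.3).

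**Table 1.** *Largest number of nondegenerate solutions, largest block triangular degree in the sense of Corollary* 5.2(ii)*, and bounds on $D(\mathcal K)$.*

| $\mathcal K$ | $\nu$ | Block triangular | $L$ | $\lfloor U\rfloor$ |
|---|---|---|---|---|
| $\mathcal K^{10}$ | 20 | 5 | 5 | 5 |
| $\mathcal K^{10}\times\mathbb R_+$ | 40 | 5 | 10 | 10 |
| $(\mathcal K^3)^2$ | 36 | 4 | 8 | 9 |
| $(\mathcal K^3)^3$ | 216 | 8 | 38 | 44 |
| $(\mathcal K^{10})^2$ | 400 | 25 | 75 | 90 |
| $(\mathcal K^{10})^3$ | 8000 | 125 | 1250 | 1495 |

For $m$ copies of $\mathcal K^l$ with $l$ even, $L=\Theta/2$. The coefficients of $H_l/(2l)$ form a probability distribution of span one and variance $3/2-1/l$. The local limit theorem therefore gives

$$\lim_{m\to\infty}\frac UL=\sqrt{\frac{4l}{3l-2}},$$

which decreases to $2/\sqrt3\approx1.155$ as $l$ grows.

## 6. Conclusion.

Coupling between second-order cones leaves the largest number of nondegenerate solutions at $\nu=\prod_i2n_i$. It raises the largest absolute degree from $\prod_i\lceil n_i/2\rceil$ to the order $\nu/\sqrt m$. A coupling of rank one already achieves at least half of the maximum.

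Two questions are left unanswered here. The first is whether $D(\mathcal K)=L(\mathcal K)$ for every product of second-order cones. The second is the order of the largest degree of a symmetric matrix when the cone dimensions grow, since Corollary 5.2(iii) matches the upper bound only for bounded dimensions.
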